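\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathsf d}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bb}{\bar B}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Learning to Stabilize Noisy LTI Systems on a Single Trajectory:\\
The Optimal Dependence on the Unstable Spectrum}
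\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the state must become while an unknown noisy linear system
is being stabilized on a single trajectory. For $n$ states, $m$ inputs and $k$
unstable eigenvalues, Zhang, Nakahira and Qu proved the bound
$\exp(O(k\log k+\log(n-k)+m-\log\gap))$, where $\gap$ is the discriminant of
the inverse unstable eigenvalues. They asked whether $\gap$ is essential. We
show that the blow-up is governed by one quantity,
\[
\gap_\kappa=\min_{j\le k}\prod_{i\le k}
\max\Big\{\frac{|\lambda_i-\lambda_j|}{|1-\bar\lambda_j\lambda_i|},\frac1\kappa\Big\},
\]
where $\kappa\ge m$ is a condition number. When the growth rates of the
unstable modes and the stability margins are of the same order, our algorithm
finds a static stabilizing gain while keeping the state below
$\gap_\kappa^{-O(1)}$. It needs no diagonalizability, no noise density and no
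condition on $|\lambda_1||\lambda_{k+1}|$. The bound can be polynomial in $k$
even when $k=m=n$. For every spectrum in this regime we prove a local minimax
lower bound of the same form. In general, the exponents of the two bounds
differ by a factor $O(\log^2\kappa)$.
\end{abstract}

\section{Introduction}

Most guarantees in learning-based control start from a stabilizing controller.
When none is available and the system cannot be reset, one has to be learned
from a trajectory that is already diverging. The main cost of this
learn-to-stabilize problem is the size that the state reaches in the meantime.

In the worst case this size is exponential in the state dimension $n$
\cite{CH}. Hu, Wierman and Qu \cite{HWQ} showed that, without noise, the number
$k$ of unstable eigenvalues can take the place of $n$. Zhang, Nakahira and Qu
\cite[Theorem 4.2]{ZNQ} treated noisy and under-actuated systems and obtained
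\begin{equation}\label{eq:old}
\norm{x_t}\le\exp\big(O(k\log k+\log(n-k)+m-\log\gap)\big),\qquad
\gap=\prod_{i\ne j\le k}|\lambda_i^{-1}-\lambda_j^{-1}|.
\end{equation}
They assume that the eigenvalues have distinct moduli, that
$|\lambda_1||\lambda_{k+1}|<1$, and that the noise satisfies a density bound.
They leave open whether $\gap$ is needed.

The bound \eqref{eq:old} is exponential in $k$ wherever the eigenvalues lie.
This raises a sharper question: \emph{which function of the unstable spectrum
determines the blow-up?} There are two obstacles to an answer. First, a bound
that is not exponential in $k$ must handle many unstable modes at once, without
paying for each mode or each input. Second, a matching lower bound must apply
to a prescribed spectrum, and to randomized learners that use inputs of any
size.

\textbf{Contribution.} We introduce the truncated gap
$\gap_\kappa=\kappa^{-\nu}$ displayed in the abstract. The exponent
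$\nu\in[1,k]$ measures how crowded the unstable eigenvalues are. Let
$J=O(\log\kappa)$ be the number of dyadic scales of growth rates, defined in
\eqref{eq:J}.
\begin{itemize}
\item We give an algorithm whose state stays below $\kappa^{O(\nu J)}$
(Theorem~\ref{thm:main}). It needs none of the three assumptions above. With
the conditioning held fixed, it removes both $\gap$ and $n$ from
\eqref{eq:old}. For well-spread, weakly unstable spectra it also removes the
exponential dependence on $k$ and $m$.
\item For every spectrum, every learner reaches $\kappa^{\Omega(\nu/J)-1}$ on
some system that has this spectrum up to a polynomially small perturbation of
$A$ (Theorem~\ref{thm:lower}). For $J=O(1)$, the local minimax blow-up is
therefore $\gap_\kappa^{-\Theta(1)}$, up to one factor of $\kappa$.
\item If no perturbation is allowed, we prove the weaker lower bound
$\kappa^{\Omega(\sqrt{\nu/J})-1}$. For $J=O(1)$ this still shows that
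polynomial blow-up is achievable if and only if $\nu=O(1)$.
\end{itemize}
This answers the question of \cite{ZNQ}. The spacing of the eigenvalues is
essential, but the discriminant overstates its effect. Only the distances to
one eigenvalue count. They are measured in the pseudo-hyperbolic metric, and
each stops mattering once it falls below $1/\kappa$.

\textbf{Related Work.} We review the closest results and the origins of our
tools.

\textit{Learning to stabilize on a single trajectory.} The closest works are
\cite{HWQ,ZNQ}. We know of no published bound that improves \eqref{eq:old} in
its setting. The black-box methods of \cite{CH,CGHM} tolerate adversarial noise
and have guarantees exponential in the dimension. We take from them the use of
probes large enough to dominate the current state, and from \cite{CGHM} the
idea of restarting when a threshold is crossed. Recent work treats continuous
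time \cite{SF} and online prediction with few unstable modes \cite{RAH}.

\textit{Learning to stabilize on multiple trajectories.} Changing a discount
factor gradually is due to Lamperski \cite{Lam} and Perdomo, Umenberger and
Simchowitz \cite{PUS}. Toso, Ye and Anderson \cite{TYA} combine it with the
left unstable subspace, and avoid both diagonalizability and eigenvalue gaps.
See \cite{ZNQ2} for partial observations and \cite{LLT} for latent
controllers. These works count samples and restart the system. Werner and
Peherstorfer \cite{WP} show that data covering the subspace in which the
dynamics evolve suffice for stabilization. Our Stage 3 uses an approximate form
of this principle.

\textit{Controllability and function theory.} By the Hautus test, the least
number of inputs that can stabilize a given $A$ is the largest geometric
multiplicity of an unstable eigenvalue. Theorem~\ref{thm:sketch} is a
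quantitative counterpart for random inputs. Without the truncation and the
factor $i=j$, our $\gap_\kappa$ is Carleson's separation constant \cite{Car58}.
Such products, and the corona theorem, are established tools for the
controllability of known systems \cite{Fuh,JPP}.

\textit{Lower bounds.} We use local minimax optimality in the spirit of
\cite{SimF}. Our argument ends with the rotation invariance of Gaussian
matrix--vector queries, as in \cite{BHSW,CH}. It also uses the sensitivity of a
bidiagonal matrix to its corner entry \cite{TE}, and an identity of the kind
used in displacement theory \cite{KS}.

\section{Problem Formulation}

\textbf{Notations.} We write $\norm\cdot$ for the Euclidean and operator norms,
$\norm\cdot_F$ for the Frobenius norm, $M^*$ for the conjugate transpose and
$M^\dagger$ for the pseudoinverse. The open unit disc is $\D$, and $(v;x)$
denotes vertical stacking. Appendix~\ref{app:index} lists the main symbols.

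The system is
\[
x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,\quad
\norm{\eta_t}\le C,
\]
with $(A,B)$ unknown and $C>0$ known. The learner sees $x_t$ and then chooses
$u_t$, possibly at random. The state is never reset. The goal is a gain of the
following kind.

\begin{defn}[Stabilizing gain]
A matrix $K$ is \textbf{$(D,s)$-stabilizing} for $(A,B)$ if $\norm K\le D$ and
$\norm{(zI-A-BK)^{-1}}\le D$ for all $z\in\CC$ with $|z|\ge s$.
\end{defn}

By Cauchy's formula, such a gain satisfies
\begin{equation}\label{eq:cauchy}
\norm{(A+BK)^t}\le Ds^{t+1}\qquad(t\ge0).
\end{equation}
If $s<1$, the feedback $u_t=Kx_t$ gives $\limsup_t\norm{x_t}\le DC/(1-s)$. It
is then a stabilizing controller in the sense of \cite{ZNQ}.

\textbf{Blow-up.} We measure a learner by $\sup_{t\ge0}\norm{x_t}$. This
includes the time after learning has ended.

\section{Preliminaries}

Throughout, the learner is given three numbers
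\[
\rho\in[\tfrac12,1),\qquad R>1,\qquad \kappa\ge\max\{16,\,m,\,R,\,(1-\rho)^{-1}\}.
\]
Here $\rho$ is a stability margin, $R$ bounds the growth rate, and $\kappa$ is
a condition number. We set
\begin{equation}\label{eq:J}
J=\Big\lceil\log_2\frac{2\log(R/\rho)}{\log(1/\rho)}\Big\rceil=O(\log\kappa).
\end{equation}

\subsection{The Truncated Gap}

Let $\dist(z,z')=|z-z'|/|1-\bar zz'|$ be the pseudo-hyperbolic distance. It
satisfies $\dist(1/z,1/z')=\dist(z,z')$ and
\begin{equation}\label{eq:hyp}
|1-\bar zz'|^2-|z-z'|^2=(1-|z|^2)(1-|z'|^2).
\end{equation}
For $t\in[0,1]$ put $\psi(t)=\min\{1,\log(1/t)/\log\kappa\}$, with $\psi(0)=1$.

\begin{defn}
For a list $\Lambda=(\lambda_1,\dots,\lambda_k)$ with $k\ge1$ and
$|\lambda_i|>1$, define
\[
\nu=\max_{j\le k}\sum_{i\le k}\psi\big(\dist(\lambda_i,\lambda_j)\big),\qquad
\gap_\kappa=\kappa^{-\nu}
=\min_{j\le k}\prod_{i\le k}\max\{\dist(\lambda_i,\lambda_j),1/\kappa\}.
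\]
\end{defn}

Clearly $1\le\nu\le k$. The two notions of gap are related by
\begin{equation}\label{eq:compare}
\gap_\kappa\ge\max\big\{\kappa^{-k},\ \kappa^{-1}2^{-k}k^{-k/2}\sqrt{\gap}\big\}.
\end{equation}
Indeed, $\dist(\lambda_i,\lambda_j)\ge|\lambda_i^{-1}-\lambda_j^{-1}|/2$.
Moreover $\gap\le k^k\prod_{i:i\ne j}|\lambda_i^{-1}-\lambda_j^{-1}|^2$ for each
$j$, by Hadamard's inequality for the Vandermonde matrix of the other $k-1$
points.

\subsection{Discounted Impulse Responses}

The learner will play $u_t=\Omega v_t$ for a fixed $\Omega\in\R^{m\times q}$.
Write $\Bb=B\Omega$ and $M=[\Bb,\ A]$. For a sequence of matrices
$g=(g_t)_{t\ge0}$ and $s>0$, let
\[
\norm g_s^2=\sum_{t\ge0}s^{-2t}\norm{g_t}_F^2,\qquad g(z)=\sum_{t\ge0}g_tz^{-t}.
\]
By Parseval's identity, $\norm g_s^2$ is the mean of $\norm{g(z)}_F^2$ over
$|z|=s$.

A \emph{candidate} is a sequence $g_t=(V_t;X_t)\in\R^{(q+n)\times q}$ with
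$g_0=(I;0)$. It is \emph{exact} if $X_{t+1}=Mg_t$ for all $t$. The
\emph{impulse response} $g^K$ of a gain $K\in\R^{q\times n}$ is the exact
candidate with $V_t=KX_t$ for $t\ge1$. With $N_K(z)=(zI-A-\Bb K)^{-1}\Bb$, we
have $g^K(z)=(I+KN_K(z);N_K(z))$. The resolvent identity gives, for any two
gains,
\begin{equation}\label{eq:transfer}
g^{K'}(z)=g^K(z)\big(I+(K'-K)N_{K'}(z)\big).
\end{equation}

\section{Main Results}

\subsection{Algorithm}

Algorithm~\ref{alg} has four stages. It (i) mixes the actuators into $q$ random
ones, (ii) probes each of these, (iii) fits a model on the subspace that the
probes visit, and (iv) computes a better gain. Stages 2--4 are repeated in $J$
rounds. The accuracy parameters are
\[
\beta=\kappa^{-c_2},\qquad\delta=\beta^4,\qquad\epsilon=\beta^{48},
\]
where $c_2$ is an absolute constant fixed in Appendix~\ref{app:round}.

\begin{algorithm}[t]
\caption{Learning to stabilize with $q\le m$ random actuators}\label{alg}
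\begin{algorithmic}[1]
\STATE \textbf{Stage 1: mix the actuators.}
\STATE If $q<m$, draw $\Omega\in\R^{m\times q}$ with independent $N(0,1)$
entries. Otherwise let $\Omega=I$. Set $K\gets0$.
\FOR{$j=0,\dots,J-1$}
\STATE $r\gets2^{-j}\log(R/\rho)$, \ $s\gets\rho e^{r/2}$, \
$L\gets\lceil r^{-1}\log(1/\epsilon)\rceil$.
\STATE \textbf{Stage 2: probe in closed loop.}
\FOR{$i=1,\dots,q$}
\STATE Let $t_i$ be the current time and
$\alpha_i\gets\epsilon^{-3}(\norm{x_{t_i}}+C)$.
\STATE Play $v_{t_i}=Kx_{t_i}+\alpha_ie_i$, then $v_t=Kx_t$ for $L-1$ steps.
\ENDFOR
\STATE \textbf{Stage 3: fit a model on the visited subspace.}
\STATE Form $Z$ and $Z'$ with columns $(v_{t_i+t};x_{t_i+t})/\alpha_i$ and
$x_{t_i+t+1}/\alpha_i$, for $i\le q$, $0\le t<L$.
\STATE Let $\Pi$ project onto the left singular vectors of $Z$ with singular
value at least $\epsilon$.
\STATE $\Pi^\perp\gets I-\Pi$, \ $\hat M\gets Z'(\Pi Z)^\dagger$.
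\STATE \textbf{Stage 4: update the gain.}
\STATE Compute $\hat g$ from \eqref{eq:plan} and $K^+$ from \eqref{eq:ridge}.
Set $K\gets K^+$.
\ENDFOR
\STATE Return $\Omega K$, and play $u_t=\Omega Kx_t$ from now on.
\end{algorithmic}
\end{algorithm}

\textbf{Stage 1: Mix the actuators.} Each probed actuator costs a factor
$\kappa^{O(1)}$ in the state norm, so $q$ should be small. One actuator can
serve many modes, provided their eigenvalues are far apart in the metric
$\dist$. We will see that $q=O(\nu)$ suffices.

\textbf{Stage 2: Probe in closed loop.} The current gain limits the growth rate
to $\rho e^r$. A probe of length $L$ therefore causes only polynomial growth.
It reveals one column of the impulse response, and with it information on all
modes at once.

\textbf{Stage 3: Fit a model on the visited subspace.} The matrix $\hat M$ is a
truncated least-squares estimate of $M$. It is accurate on the range of $\Pi$.

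\textbf{Stage 4: Update the gain.} Let $\hat g=(\hat V;\hat X)$ be the
candidate that minimizes
\begin{equation}\label{eq:plan}
\mathcal J(g)=\norm g_s^2+\delta^{-2}\sum_{t\ge0}s^{-2t}
\Big(\norm{X_{t+1}-\hat Mg_t}_F^2+\norm{\Pi^\perp g_t}_F^2\Big).
\end{equation}
The penalties keep $\hat g$ consistent with the model and close to the visited
subspace. The new gain is
\begin{equation}\label{eq:ridge}
K^+=\arg\min_{K'}\ \sum_{t\ge1}s^{-2t}\norm{\hat V_t-K'\hat X_t}_F^2+\beta^2\norm{K'}_F^2 .
\end{equation}
Problem \eqref{eq:plan} is a fully actuated linear-quadratic problem, with
controls $V_t$ and $X_{t+1}-\hat Mg_t$. Both minimizers always exist. A round
needs one SVD, one Riccati equation, one Lyapunov equation and one linear
system.

\begin{remark}
The algorithm differs from that of \cite{ZNQ} in three ways. It never estimates
the unstable subspace. It supplies its own excitation, so the noise need not
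have a density. Its model includes the stable modes that the inputs excite,
which makes $\tau$-hop control and the condition
$|\lambda_1||\lambda_{k+1}|<1$ unnecessary.
\end{remark}

\subsection{Stability Guarantee}

The first assumption says what $\kappa$, $\rho$ and $R$ measure.

\begin{assumption}[Conditioning]\label{as:cond}
(a) $\norm A,\norm B\le\kappa$.
(b) $\norm{(zI-A)^{-1}}\le\kappa$ for $|z|=\rho$ and for $|z|\ge R$.
(c) The pair $(A,B)$ has a $(\kappa,\rho)$-stabilizing gain.
\end{assumption}

The second names the unstable spectrum. In it, $c_0\ge2$ is an absolute
constant fixed in Appendix~\ref{app:sketch}. For the upper bound the reader may
take $A^\circ=A$.

\begin{assumption}[Unstable spectrum]\label{as:spec}
There is a real matrix $A^\circ$ with $\norm{A-A^\circ}\le\kappa^{-c_0}$ whose
eigenvalues of modulus greater than $\rho$, counted with multiplicity, are
$\Lambda=(\lambda_1,\dots,\lambda_k)$. They satisfy $|\lambda_i|\ge1/\rho$.
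\end{assumption}

Repeated eigenvalues, complex eigenvalues and Jordan blocks are allowed.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:cond} and~\ref{as:spec}, run Algorithm~\ref{alg} with
$\min\{m,34\nu\}\le q\le m$. With probability at least $1-1/\kappa$ over
$\Omega$, the following holds for every $x_0$ and every noise sequence bounded
by $C$. Learning ends after $O(q\log\kappa/(1-\rho))$ steps, the returned gain
is $(\kappa^{O(1)},\sqrt\rho)$-stabilizing for $(A,B)$, and
\begin{equation}\label{eq:peak}
\sup_{t\ge0}\big(\norm{x_t}+\norm{u_t}\big)\le(C+\norm{x_0})\,\kappa^{c_3qJ}.
\end{equation}
In particular, $q=\min\{m,\lceil34\nu\rceil\}$ gives
\[
\sup_{t\ge0}\norm{x_t}\le(C+\norm{x_0})\,\gap_\kappa^{-O(J)} .
\]
The constant $c_3$ and all implied constants are absolute.
\end{theorem}

The learner does not have to know $k$ or $\nu$.

\begin{corollary}\label{cor:adapt}
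Under the same assumptions, there is a learner that knows only
$C,\kappa,\rho,R$ and always keeps the state bounded. With probability at least
$1-1/\kappa$ it achieves
$\sup_t\norm{x_t}\le(C+\norm{x_0})\gap_\kappa^{-O(J)}$.
\end{corollary}

We now compare with \eqref{eq:old}. Every system covered by \cite{ZNQ}
satisfies our assumptions for some finite $\kappa$. One takes $R=|\lambda_1|^2$
and $\max\{\frac12,|\lambda_{k+1}|,|\lambda_k|^{-1}\}<\rho<1$, and
controllability gives (c). Apart from $m$, the number $\kappa$ collects the
kinds of quantities that \eqref{eq:old} treats as constants. These are matrix
norms, Gelfand constants, the angle between the stable and unstable subspaces,
the size and margin of a stabilizing gain, and the failure probability.

With these and $\rho,R$ held fixed, we have $\kappa=O(m)$ and $J=O(1)$. The
first bound in \eqref{eq:compare} then gives blow-up
\[
\exp(O(k\log2m))\le\exp(O(k\log k+m)),
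\]
with no dependence on $n$ or $\gap$. The second shows that, if $\gap$ is kept,
the dependence on $m$ is polynomial. Both are worst cases of
Theorem~\ref{thm:main}, which can be exponentially better
(Section~\ref{sec:ex}).

Unbounded noise with $\mathbb E\norm{\eta_t}^2\le\sigma^2$ can also be handled.
The learning time $T$ does not depend on $C$, so one may take
$C=\sigma\sqrt{\kappa T}$. By Markov's inequality, the conclusions about the
learning phase and the returned gain then hold with probability at least
$1-2/\kappa$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For every $\bar R>1$ there are $c,c_4>0$ with the following property. Let
$\Lambda$ be closed under conjugation, with
$1/\rho\le|\lambda_i|\le\sqrt R$. Suppose $R\le\bar R$ and
$\kappa\ge(k/(1-\rho))^{c_4}$. Consider any learner, which may be randomized
and may know $\Lambda$.
\begin{enumerate}
\item[(a)] There is a system satisfying Assumptions~\ref{as:cond}
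and~\ref{as:spec}, with $m\le9k$, $x_0=0$ and i.i.d.\ zero-mean noise bounded
by $C$, on which
\[
\sup_t\norm{x_t}\ge C\kappa^{c\nu/J-1}=\frac C\kappa\,\gap_\kappa^{-c/J}
\]
with probability at least $1/2$.
\item[(b)] If we also require $A=A^\circ$, the same holds with the bound
$C\kappa^{c\sqrt{\nu/J}-1}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} and part (a) concern the same class of systems. If all
$\log|\lambda_i|$ are within a constant factor of each other, one can choose
$\rho$ and $R$ with $J=O(1)$, and the exponents match up to constants. We do
not close the factor $J^2$ in general. We also do not know whether the square
root in (b) can be removed for every $\Lambda$.

\section{Proof Outline}

\textbf{Proof Structure.} There are four steps. Step 1 shows that $O(\nu)$
random actuators are as good as all $m$, up to polynomial factors. Step 2
analyzes one round, and Step 3 combines the rounds. Step 4 proves the lower
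bound.

\textbf{Overview of Step 1.} The spectrum enters the upper bound only through
the following result.

\begin{theorem}\label{thm:sketch}
There is an absolute constant $c_1\ge1$ such that, with $G=\kappa^{c_1}$, the
following holds under the hypotheses of Theorem~\ref{thm:main}. With
probability at least $1-1/\kappa$, we have $\norm\Omega,\norm\Bb\le G$, and
$(A,\Bb)$ has a $(G,\rho)$-stabilizing gain $K_*$. If $q=m$, this holds surely.
\end{theorem}

To prove it, we add one more random actuator and cancel the unstable poles by a
matrix Blaschke product. At each point of $\D$, this product has at most
$32\nu$ small singular values. A random row of it is therefore nowhere small.
The scalar corona theorem then shows that the first $q$ actuators can imitate
the extra one. As the extra actuator is random, they can imitate every
actuator. The details are in Appendix~\ref{app:sketch}.

\textbf{Overview of Step 2.} Each round halves $r$. The quality $G^{33}$ of the
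gain does not deteriorate from one round to the next.

\begin{proposition}\label{prop:round}
Assume the conclusion of Theorem~\ref{thm:sketch}. If a round starts with a
$(G^{33},\rho e^r)$-stabilizing gain for $(A,\Bb)$, it ends with a
$(G^{33},\rho e^{r/2})$-stabilizing gain. All inputs and states of probe $i$,
including $x_{t_i+L}$, have norm at most $\kappa^{O(1)}(\norm{x_{t_i}}+C)$.
\end{proposition}

The data describe the system only on a circle of large radius. We pass to the
smaller radius $s$ by interpolation, using the response of $K_*$, which is
bounded down to radius $\rho$. The proof is in Appendix~\ref{app:round}.

\textbf{Overview of Step 3.} There are $qJ$ probes, and each costs a polynomial
factor. Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} and
Corollary~\ref{cor:adapt}.

\textbf{Overview of Step 4.} We arrange nearby eigenvalues in
$d=\Omega(\nu/J)$ chains. A small perturbation gives all chains a common
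eigenvalue $\lambda$. We then hide the action of the inputs on these $d$ modes
behind random stable dynamics. An exact determinant identity shows that each
time step reveals the same amount of information, however large the input is.
It follows that learning takes $\Omega(d\log\kappa/\log|\lambda|)$ steps,
during which the state grows at rate $|\lambda|$. See Appendix~\ref{app:lower}.

\section{Examples}\label{sec:ex}

We illustrate the bounds on two spectra that can be evaluated by hand.

\textbf{Evenly spread eigenvalues.} Let $\lambda_j=e^re^{2\pi\mathrm ij/k}$ and
$a=e^{-r}$. Then
\[
\prod_{i:i\ne j}\dist(\lambda_i,\lambda_j)=\frac{ka^{k-1}(1-a^2)}{1-a^{2k}}\ge a^{k-1}.
\]
The blow-up is therefore at most $(\kappa\prod_i|\lambda_i|)^{O(J)}$. For fixed
$r$ and $J=O(1)$ this is $e^{O(k)}\kappa^{O(1)}$, so the condition number is
not raised to the power $k$. For $r=1/k$ with $k\ge2$, take $\rho=e^{-1/k}$ and
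$R=e^{2/k}$, so that $J=3$. Every system with this spectrum and
$\kappa=k^{O(1)}$ is then stabilized with blow-up $k^{O(1)}$. This includes the
case $k=m=n$ with $A$ normal and $B$ an unknown orthogonal matrix.

\textbf{Coinciding eigenvalues.} Keep these $\rho$ and $R$, let $\kappa$ be a
large fixed power of $k$, and put all $k$ eigenvalues at $e^{1/k}$. Now
$\nu=k$, and the minimax blow-up is $k^{\Theta(k)}$. This holds even with
$A=A^\circ$, by Remark~\ref{rem:mult}. The two spectra have the same number of
eigenvalues and the same moduli. No function of those data alone can describe
the cost of learning to stabilize.

\appendix

\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

If $q=m$, the claim follows from Assumption~\ref{as:cond}. So let
$34\nu\le q<m$ and put $p=q+1$. Then $32\nu+3\le p\le\kappa$. Since $c_0\ge2$,
a Neumann series shows that $(A^\circ,B)$ satisfies Assumption~\ref{as:cond}
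with $2\kappa$ in place of $\kappa$. No constant below depends on $c_0$.

We use the variable $w=\rho/z$ and write
\[
E(w)=\rho I-wA^\circ,\qquad a_i=\rho/\lambda_i,\qquad
b_i(w)=\frac{w-a_i}{1-\bar a_iw}.
\]
The zeros of $\det E$ in $\overline\D$ are $a_1,\dots,a_k$, and
$|a_i|\le\rho^2$. On $|w|=1$ we have $\norm{E(w)^{-1}}\le2\kappa$. Note that
$|b_i(w)|=\dist(w,a_i)$.

\begin{lemma}\label{lem:potential}
The function $U(w)=\sum_i\psi(|b_i(w)|)$ is at most $32\nu$ on $\overline\D$.
Moreover $k\le\kappa^3$.
\end{lemma}

\begin{proof}
We first bound $U(a_j)$. For distinct $z,z'\in\D$, \eqref{eq:hyp} gives
$\dist(z,z')^{-2}=1+\chi$ with $\chi=(1-|z|^2)(1-|z'|^2)/|z-z'|^2$. If
$|z|\le\rho$, then $1-\rho^2|z|^2\le1-|z|^4\le2(1-|z|^2)$. Hence passing from
$(1/\lambda_i,1/\lambda_j)$ to $(a_i,a_j)$ multiplies $\chi$ by at most
$4/\rho^2\le16$. Since $1+16\chi\le(1+\chi)^{16}$, we get
$\dist(a_i,a_j)\ge\dist(\lambda_i,\lambda_j)^{16}$. Thus $U(a_j)\le16\nu$.

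The function $U$ is continuous and vanishes on the unit circle. It is harmonic
outside the discs $\{\dist(\cdot,a_j)\le1/\kappa\}$. By the maximum principle,
its maximum is attained at some $w$ with $\dist(w,a_j)\le1/\kappa$ for some
$j$. Fix $i$ and let $t=\max\{\dist(w,a_i),1/\kappa\}$. By
\eqref{eq:triangle},
\[
\dist(a_i,a_j)\le\frac{t+1/\kappa}{1+t/\kappa}\le\sqrt t .
\]
For $t\le\frac14$, the last step holds because $2t\le\sqrt t$. For
$t\ge\frac14$, one minus the fraction is at least
$\frac{\kappa-1}{\kappa+1}(1-t)\ge\frac23(1-t)\ge1-\sqrt t$. Hence
$\psi(\dist(w,a_i))\le2\psi(\dist(a_i,a_j))$, and $U(w)\le32\nu$.

Finally, $\log(1/|a_i|)\ge1-\rho\ge1/\kappa$, so each term of $U(0)$ is at
least $\kappa^{-2}$. Since $U(0)\le32\nu\le\kappa$, we get $k\le\kappa^3$.
\end{proof}

The next lemma uses the classical Blaschke--Potapov construction.

\begin{lemma}\label{lem:inner}
For every $B'\in\R^{n\times p}$ there is a $p\times p$ rational function
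$\Theta$ with the following properties on $\overline\D$.
\begin{enumerate}
\item[(i)] Both $\Theta$ and $E^{-1}B'\Theta$ are analytic.
\item[(ii)] $\norm{\Theta(w)}\le1$, and $\Theta$ is $2\kappa^4$-Lipschitz.
\item[(iii)] $\Theta(w)$ has at least three singular values that are at least
$1/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Make $A^\circ$ lower triangular by a unitary change of basis. Start with
$\Theta=I$ and treat the rows of $E^{-1}B'\Theta$ in order. Suppose the earlier
rows are analytic. By forward substitution, the next row is
$h(w)/(\rho-w\mu)$, where $h$ is an analytic row and $\mu$ is the diagonal
entry of $A^\circ$. If $|\mu|<\rho$, this row is analytic. If $\mu=\lambda_i$,
let $\pi_i$ be the orthogonal projector onto the span of $h(a_i)^*$, and
multiply $\Theta$ on the right by $I-\pi_i+b_i(w)\pi_i$. This removes the pole
and keeps the earlier rows analytic, which proves (i).

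Each of the $k$ factors is a contraction, and
$|b_i'|\le2/(1-|a_i|)\le2\kappa$. Since $k\le\kappa^3$, this gives (ii).

For (iii), fix $w$ and let $n_0$ be the number of $i$ with
$|b_i(w)|<1/\kappa$. Replace these factors by $I$, and call the resulting
product $\tilde\Theta$. Then $\Theta(w)-\tilde\Theta(w)$ has rank at most
$n_0$. By Lemma~\ref{lem:potential}, the contraction $\tilde\Theta(w)$ has
$|\det\tilde\Theta(w)|\ge\kappa^{-(32\nu-n_0)}$. It therefore has at most
$32\nu-n_0$ singular values below $1/\kappa$. So $\Theta(w)$ has at most
$32\nu\le p-3$ such singular values.
\end{proof}

\begin{lemma}\label{lem:row}
Let $\Theta$ be as in Lemma~\ref{lem:inner}, and let $e$ be uniform on the unit
sphere of $\R^p$. For $\tau=\kappa^{-c}$ with $c$ a large absolute constant,
$\min_{w\in\overline\D}\norm{e^\top\Theta(w)}\ge\tau$ with probability at least
$1-1/(8\kappa)$.
\end{lemma}

\begin{proof}
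Fix $w$. Since $e$ is real, $\norm{e^\top\Theta}^2=e^\top Qe$ with
$Q=\operatorname{Re}(\Theta\Theta^*)\succeq\frac12\Theta\Theta^*$. By (iii),
the real symmetric matrix $Q$ has three eigenvalues that are at least
$1/(2\kappa^2)$. The projection of $e$ onto a three-dimensional subspace has
density $O(p^{3/2})$, as $p\ge5$. Hence
\[
\Pr\big(\norm{e^\top\Theta(w)}\le2\tau\big)=O(p^{3/2}\kappa^3\tau^3).
\]
Take a union bound over a $\tau/(2\kappa^4)$-net of $\overline\D$ with
$O(\kappa^8/\tau^2)$ points, and use (ii). The failure probability is
$O(\kappa^{13}\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
\textbf{Imitating one random actuator.} Let $\Gamma=[\Omega,\gamma]$, where
$\gamma\sim N(0,I_m)$ is independent of $\Omega$. By Markov's inequality,
$\norm\Gamma\le\kappa^2$ except with probability $\kappa^{-2}$.

For a unit vector $e$, let $\mathcal E(\Gamma,e)$ be the statement that there
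are analytic vector functions $y,f$ on $\D$ with
\[
Ey=B\Gamma f,\qquad e^\top f\equiv1,\qquad\sup_\D\norm{(y;f)}\le D_1 .
\]
The number $D_1$ is chosen next. By Montel's theorem, this is a closed
condition on $(\Gamma,e)$.

Fix $\Gamma$ with $\norm\Gamma\le\kappa^2$ and take $\Theta$ for $B'=B\Gamma$.
Suppose $e$ satisfies the conclusion of Lemma~\ref{lem:row}.
Theorem~\ref{thm:corona} gives an analytic $h$ with $e^\top\Theta h\equiv1$ and
$\norm h=O(\tau^{-4})$. Put $f=\Theta h$ and $y=E^{-1}B\Gamma\Theta h$. By the
maximum principle, $\norm{E^{-1}B\Gamma\Theta}\le2\kappa^4$ on $\D$. Hence
$\mathcal E(\Gamma,e)$ holds with a fixed $D_1=\kappa^{O(1)}$. So, for $e$
uniform and independent of $\Gamma$, it holds with probability at least
$1-1/(4\kappa)$.

For an orthogonal matrix $O$, the substitution $f\mapsto O^\top f$ shows that
$\mathcal E(\Gamma,Oe_p)$ is equivalent to $\mathcal E(\Gamma O,e_p)$. Take $O$
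Haar distributed. Since $\Gamma O$ has the same law as $\Gamma$, the statement
$\mathcal E(\Gamma,e_p)$ also has probability at least $1-1/(4\kappa)$. When it
holds, $\gamma$ belongs to
\[
\mathcal K_\Omega=\Big\{\gamma'\in\R^m:\ B\gamma'=Ey-\Bb f
\text{ for some analytic $y,f$ with }\sup_\D\norm{(y;f)}\le D_1\Big\}.
\]

\textbf{Imitating every actuator.} The set $\mathcal K_\Omega$ is closed,
convex and symmetric, and it depends only on $\Omega$. By Markov's inequality,
its Gaussian measure is at least $1/2$ except with probability $1/(2\kappa)$.
In that case it contains the ball of radius $1/2$. Otherwise it would lie in a
slab of half-width $1/2$, whose Gaussian measure is below $0.39$.

Apply this to half of each coordinate vector. With probability at least
$1-1/\kappa$, we have $\norm\Omega\le\kappa^2$ and
\begin{equation}\label{eq:imitate}
B=EY-\Bb F
\end{equation}
for analytic matrix functions $Y,F$ bounded by $2\sqrt mD_1$.

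\textbf{Constructing the gain.} Let $K_0$ be $(2\kappa,\rho)$-stabilizing for
$(A^\circ,B)$. The function $\Phi=(E-wBK_0)^{-1}$ is analytic on
$\overline\D$, and it is bounded by $2\kappa$ by the maximum principle. Given
$x_0\in\R^n$, put
\[
\tilde x=\rho(I-wYK_0)\Phi x_0,\qquad\tilde v=-\rho FK_0\Phi x_0 .
\]
By \eqref{eq:imitate}, $E\tilde x-w\Bb\tilde v=\rho x_0$. Expand
$\tilde x=\sum_tx_t(w/\rho)^t$ and $\tilde v=\sum_tv_t(w/\rho)^t$. Comparing
coefficients shows that $x_{t+1}=A^\circ x_t+\Bb v_t$, starting from $x_0$.
Taking real parts gives a real trajectory. By Parseval's identity it satisfies
\[
\sum_t\rho^{-2t}\norm{(v_t;x_t)}^2\le\kappa^{O(1)}\norm{x_0}^2 .
\]
Lemma~\ref{lem:lqr} now gives a $(\kappa^{c'},\rho)$-stabilizing gain $K_*$ for
$(A^\circ,\Bb)$, with $c'\ge2$ absolute. Fix $c_0=c_1=c'+1$. By a Neumann
series, $K_*$ is $(2\kappa^{c'},\rho)$-stabilizing for $(A,\Bb)$. Since
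$\norm\Bb\le\kappa^3\le G$, the theorem follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

In this appendix, $a\lesssim b$ means $a\le G^cb$ for an absolute constant $c$
that does not depend on $c_2$. We use this finitely many times, and then take
$c_2$ large. Put
\[
S=\rho e^r,\qquad S'=\rho e^{2r},\qquad s=\rho e^{r/2}=(S')^{1/4}\rho^{3/4}.
\]
By \eqref{eq:J}, every round has $r>\frac12\log(1/\rho)\ge1/(2\kappa)$. In
particular $S'\ge1$. Also $e^r\le R/\rho\le2\kappa$. Hence
\begin{equation}\label{eq:L}
L+1\lesssim\epsilon^{-1/2},\qquad\epsilon^{-1}\le e^{rL}\lesssim\epsilon^{-1}.
\end{equation}

We compare with the optimal gain at radius $s$. By Parseval's identity and
$\rho\le s\le G$, the gain $K_*$ satisfies the hypothesis of
Lemma~\ref{lem:lqr} at radius $s$ with $P_0=2G^6$. Let $K^\circ$ be the optimal
gain given by that lemma. It is $(G^{10},s)$-stabilizing. Its response
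$g^\circ=(V^\circ;X^\circ)$ minimizes $\norm g_s$ among exact candidates, and
$\norm{g^\circ}_s\lesssim1$.

\begin{lemma}\label{lem:data}
The bound of Proposition~\ref{prop:round} on the probes holds. Moreover
$\norm{\hat M-M\Pi}\lesssim\epsilon$ and
$\norm{\Pi^\perp g^\circ}_s\lesssim\epsilon^{1/8}$.
\end{lemma}

\begin{proof}
By \eqref{eq:cauchy}, $\norm{(A+\Bb K)^t}\lesssim S^t\le e^{rt}$ and
$\norm{g^K_t}_F\lesssim S^t$. During probe $i$, the trajectory is $\alpha_i$
times the $i$-th column of $g^K$, plus the closed-loop response to $x_{t_i}$
and to the noise. Up to time $t_i+L$, the second part has norm
$\lesssim(L+1)e^{rL}\epsilon^3\alpha_i$. By \eqref{eq:L}, all inputs and states
have norm $\lesssim\alpha_i/\epsilon=\epsilon^{-4}(\norm{x_{t_i}}+C)$. This is
the first claim.

Let $Z_0=[g^K_0,\dots,g^K_{L-1}]$, with its columns ordered as in $Z$. The same
estimate gives
\[
\norm{Z-Z_0}_F\lesssim\sqrt{qL}\,(L+1)e^{rL}\epsilon^3\lesssim\epsilon .
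\]
Next, $Z'=MZ+N$ with $\norm N_F\le\sqrt{qL}\,\epsilon^3\lesssim\epsilon^2$.
Since $Z(\Pi Z)^\dagger=\Pi$ and $\norm{(\Pi Z)^\dagger}\le1/\epsilon$, the
second claim follows.

For the third, the choice of $\Pi$ gives
$\norm{\Pi^\perp Z}_F\le\sqrt{qL}\,\epsilon$. Hence
$\norm{\Pi^\perp Z_0}_F\lesssim\sqrt\epsilon$. The terms with $t\ge L$
contribute $\lesssim\sum_{t\ge L}e^{-2rt}\lesssim\epsilon^2$ to
$\norm{g^K}_{S'}^2$. Since $S'\ge1$, we obtain
$\norm{\Pi^\perp g^K}_{S'}\lesssim\sqrt\epsilon$.

Apply \eqref{eq:transfer} to the pair $(K,K_*)$ on $|z|=S'$. The right-hand
factor has norm $\lesssim1$, so
$\norm{\Pi^\perp g^{K_*}}_{S'}\lesssim\sqrt\epsilon$. Also
$\norm{g^{K_*}}_\rho\lesssim1$. H\"older's inequality gives
\[
\norm{\Pi^\perp g^{K_*}}_s\le
\norm{\Pi^\perp g^{K_*}}_{S'}^{1/4}\,\norm{\Pi^\perp g^{K_*}}_\rho^{3/4}
\lesssim\epsilon^{1/8}.
\]
Finally, apply \eqref{eq:transfer} to the pair $(K_*,K^\circ)$ on $|z|=s$.
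\end{proof}

\begin{lemma}\label{lem:plan}
If $c_2$ is large enough, then $\norm{\hat g-g^\circ}_s\le\beta$.
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{eq:split}
M-\hat M=M\Pi^\perp+(M\Pi-\hat M).
\end{equation}
Since $g^\circ$ is exact, \eqref{eq:split} and Lemma~\ref{lem:data} bound the
penalty term of $\mathcal J(g^\circ)$ by
$\lesssim\delta^{-2}\epsilon^{1/4}=\delta$. Therefore
\[
\norm{\hat g}_s^2\le\mathcal J(\hat g)\le\mathcal J(g^\circ)
\le\norm{g^\circ}_s^2+G^{O(1)}\delta\lesssim1 .
\]
In particular, both penalized sequences of $\hat g$ have $s$-norm
$\lesssim\delta$. By \eqref{eq:split} again, the defect
$\Delta_t=\hat X_{t+1}-M\hat g_t$ satisfies $\norm\Delta_s\lesssim\delta$.

Define $Y_0=0$ and $Y_{t+1}=(A+\Bb K^\circ)Y_t+\Delta_t$. Then
$\norm Y_s\le G^{10}\norm\Delta_s$. The sequence $g'=\hat g-(K^\circ Y;Y)$ is
an exact candidate, and $\norm{g'-\hat g}_s\lesssim\delta$. The exact
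candidates of finite norm form an affine space whose element of least norm is
$g^\circ$. Hence
\[
\norm{g'-g^\circ}_s^2=\norm{g'}_s^2-\norm{g^\circ}_s^2\lesssim\delta .
\]
So $\norm{\hat g-g^\circ}_s\lesssim\sqrt\delta=\beta^2$, which gives the claim
for large $c_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
By Lemma~\ref{lem:plan}, the objective \eqref{eq:ridge} at $K^\circ$ is at most
$(4G^{20}+qG^{20})\beta^2\le G^{22}\beta^2$. Hence $\norm{K^+}_F\le G^{11}$,
and the residual of $K^+$ in \eqref{eq:ridge} has $s$-norm at most
$G^{11}\beta$.

Let $H=K^+-K^\circ$, so that $\norm H\le2G^{11}$. For $t\ge1$ we have
$HX^\circ_t=K^+X_t^\circ-V_t^\circ$. Using Lemma~\ref{lem:plan} once more,
$s^{-t}\norm{HX^\circ_t}\lesssim\beta$. By Lemma~\ref{lem:lqr}, the same
quantity is also $\lesssim(1-1/P_0)^{t/2}$. Taking the geometric mean of the
two bounds,
\[
\sup_{|z|\ge s}\norm{HN_{K^\circ}(z)}\le\sum_{t\ge1}s^{-t}\norm{HX_t^\circ}
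\lesssim\sqrt\beta\sum_{t\ge1}(1-1/P_0)^{t/4}\lesssim\sqrt\beta .
\]
Fix $c_2$ so large that Lemma~\ref{lem:plan} holds and this supremum is at most
$1/2$. With $\Phi=(zI-A-\Bb K^\circ)^{-1}$, Woodbury's identity gives, for
$|z|\ge s$,
\[
(zI-A-\Bb K^+)^{-1}=\Phi+\Phi\Bb\,(I-HN_{K^\circ})^{-1}H\Phi .
\]
The norm of the right side is at most $G^{10}+4G^{32}\le G^{33}$.
\end{proof}

\section{Proof of Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:sketch}. It does not depend on $x_0$ or
on the noise. Let $r_j=2^{-j}\log(R/\rho)$. By Assumption~\ref{as:cond}(b), the
gain $K=0$ is $(G^{33},\rho e^{r_0})$-stabilizing. By
Proposition~\ref{prop:round} and induction, the last gain is
$(G^{33},\rho e^{r_J})$-stabilizing. By \eqref{eq:J},
$\rho e^{r_J}\le\sqrt\rho$. So $\Omega K$ is $(G^{34},\sqrt\rho)$-stabilizing
for $(A,B)$.

Each of the $qJ$ probes multiplies $\norm x+C$ by at most $\kappa^{O(1)}$, and
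its inputs obey the same bound. Let $T$ be the time at which learning ends.
By \eqref{eq:cauchy},
\[
\norm{x_t}\le G^{34}\Big(\norm{x_T}+\frac C{1-\sqrt\rho}\Big)\qquad(t\ge T).
\]
This proves \eqref{eq:peak}. Finally, $\sum_{j<J}1/r_j\le4/(1-\rho)$, so
$T\le q\big(J+4\log(1/\epsilon)/(1-\rho)\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Make attempts with $q=\min\{2^i,m\}$ for $i=0,1,\dots$. Each attempt runs
Algorithm~\ref{alg}, including its last line, from the current state and with a
fresh $\Omega$. Abandon the attempt, without applying the proposed input, as
soon as the state and that input violate \eqref{eq:peak}. Here $x_0$ stands for
the state at the start of the attempt.

When an attempt is abandoned, the state is at most $2\kappa$ times its
threshold. The attempt with $q=m$ is never abandoned, so the state is always
bounded. The first attempt with $q\ge\min\{m,34\nu\}$, if it is reached, is
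abandoned with probability at most $1/\kappa$. The values of $q$ up to that
attempt sum to $O(\nu)$. Multiplying the factors in \eqref{eq:peak} gives the
claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in this appendix may depend on $\bar R$. We write $\poly$ for any
quantity bounded by a fixed power of $k\log\kappa/(1-\rho)$. There are finitely
many of these, and we take $c_4$ so large that each is at most $\kappa^{1/20}$.

The noise will be uniform on the ball of radius $C$ in $\R^k$. The ratio of the
volumes of the unit balls of $\R^{k-1}$ and $\R^k$ is at most $\sqrt k$. Hence:
\begin{enumerate}
\item[(N1)] each one-dimensional marginal has density at most $\sqrt k/C$;
\item[(N2)] a translation by $v$ changes the law by at most
$\sqrt k\norm v/C$ in total variation.
\end{enumerate}

\subsection{Creating a Multiple Eigenvalue}

Put $\gamma_j=(|\lambda_j|-1)/4$ and $t_{ij}=|\lambda_i-\lambda_j|/\gamma_j$.
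Define
\[
\mathcal C_j=\{i:t_{ij}\le\tfrac14\},\qquad
\nu_0=\max_j\sum_{i\in\mathcal C_j}\psi(t_{ij}).
\]

\begin{lemma}\label{lem:near}
$\nu=O(J\nu_0)$.
\end{lemma}

\begin{proof}
Fix $j$ and write $\dist_i=\dist(\lambda_i,\lambda_j)$. The inequality
$|1-\bar\lambda_j\lambda_i|\le|\lambda_j|^2-1+|\lambda_j||\lambda_i-\lambda_j|$
gives $\dist_i\ge c'\min\{t_{ij},1\}$ for a constant $c'>0$. For
$i\in\mathcal C_j$ it follows that $\psi(\dist_i)=O(\psi(t_{ij}))$. For
$i\notin\mathcal C_j$, it follows with \eqref{eq:hyp} that
\[
\log(1/\dist_i)=O(1-\dist_i^2)
=O\Big(\frac{(|\lambda_i|-1)\,y}{|1-\bar\lambda_j\lambda_i|^2}\Big),
\qquad y=|\lambda_j|-1 .
\]

Let $N=\max_l|\mathcal C_l|$. Since $\psi(1/4)=\log4/\log\kappa$, we have
$N\le\nu_0\log\kappa$. The eigenvalues lie in $O(J)$ dyadic layers
$\{h\le|z|-1<2h\}$, because $\log(1/\rho)\le|\lambda_i|-1=O(\log R)$.

Cut each layer into cells of angular width $h$, starting from $\arg\lambda_j$.
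A cell is a union of $O(1)$ sets of diameter at most $h/16$. If such a set
contains $\lambda_l$, all eigenvalues in it have their index in $\mathcal C_l$.
So each cell contains $O(N)$ eigenvalues. In the $l$-th cell on either side of
$\arg\lambda_j$, we have $|1-\bar\lambda_j\lambda_i|=\Omega(h+y+lh)$. The layer
therefore contributes
\[
O(N)\sum_{l\ge0}\frac{hy}{(h+y+lh)^2}=O(N)
\]
to $\sum_{i\notin\mathcal C_j}\log(1/\dist_i)$. Sum over the layers and divide
by $\log\kappa$.
\end{proof}

Let $\omega=c_0+1$ for part (a) and $\omega=\sqrt{\nu_0}$ for part (b). Put
\[
d=\Big\lfloor\frac{\nu_0}{3(\omega+1)}\Big\rfloor .
\]
Suppose first that $d<100$. Then $\nu/J=O(1)$, and for small $c$ the claimed
bounds are at most $C\kappa^{-1/2}$. Take $A$ normal with spectrum $\Lambda$
and $B=I$. By (N1), $\norm{x_1}\ge C\kappa^{-1/2}$ with probability at least
$1/2$.

From now on $d\ge100$. By Lemma~\ref{lem:near}, in both parts it suffices to
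prove the bound $C\kappa^{d/4000-1}$. For $\F\in\{\R,\CC\}$, we view $\F^d$ as
a real Euclidean space when we take transposes or pseudoinverses of real-linear
maps.

\begin{lemma}\label{lem:chains}
There are $\F\in\{\R,\CC\}$, a number $\lambda\in\F$ with
$1/\rho\le|\lambda|^2\le R$, matrices $A_u,A_u^\circ\in\R^{k\times k}$, and a
real-linear map $W:\R^k\to\F^d$ such that:
\begin{enumerate}
\item[(i)] $A_u^\circ$ has spectrum $\Lambda$, and
$\norm{A_u-A_u^\circ}\le\kappa^{1-\omega}$;
\item[(ii)] $\norm{A_u}=O(1)$, and $\norm{(zI-A_u)^{-1}}\le2/(1-\rho)$ for
$|z|=\rho$ and for $|z|\ge R$;
\item[(iii)] $WW^\top=I$ and $WA_u=\lambda W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j$ attain $\nu_0$. By symmetry we may assume
$\operatorname{Im}\lambda_j\ge0$. Write $\gamma=\gamma_j$, and give each
$i\in\mathcal C_j$ the weight $\psi(t_{ij})\le1$. Conjugating an eigenvalue in
the lower half-plane does not increase its distance to $\lambda_j$. So one of
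two cases occurs.
\begin{itemize}
\item The eigenvalues in the open upper half-plane carry weight at least
$\nu_0/3$. Select them, and let $\F=\CC$ and $\lambda=\lambda_j$.
\item The real eigenvalues carry weight at least $\nu_0/3$. Select them, and
let $\F=\R$ and $\lambda=\operatorname{Re}\lambda_j$. Here
$|\operatorname{Im}\lambda_j|\le\gamma/4$. Hence
$|\lambda|-1\ge\frac{15}{16}(|\lambda_j|-1)$, and
$|\lambda|^2\ge|\lambda_j|\ge1/\rho$.
\end{itemize}
In both cases, $|\lambda-\lambda_i|/\gamma\le t_{ij}\le\kappa^{-\psi(t_{ij})}$
for each selected $i$.

Greedily form $d$ disjoint groups of selected eigenvalues, each of weight in
$[\omega,\omega+1)$. Consider a group $\mu_1,\dots,\mu_p$. Since $\omega>1$, we
have $p\ge2$. Let $Q^\circ$ be the bidiagonal matrix with diagonal
$\mu_1,\dots,\mu_p$ and all subdiagonal entries equal to $\gamma$. Let
\[
Q=Q^\circ+\theta e_1e_p^\top,\qquad
\theta=\gamma\prod_{l\le p}\frac{\lambda-\mu_l}\gamma .
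\]
Then $|\theta|\le\gamma\kappa^{-\omega}\le\kappa^{1-\omega}$, and
$\det(\lambda I-Q)=\prod_l(\lambda-\mu_l)-\theta\gamma^{p-1}=0$.

The off-diagonal part of $Q$ has norm $\gamma$. Each $\mu_l$ is at distance at
least $|\mu_l|-1\ge3\gamma$ from $\{|z|=\rho\}\cup\{|z|\ge R\}$, since
$R\ge|\mu_l|^2$. On this set the resolvent of $Q$ is therefore at most
$1/(2\gamma)\le2/(1-\rho)$.

Let $A_u$ be the direct sum of the $d$ blocks $Q$, viewed as real-linear maps
of $\F^p$, and of a real normal matrix carrying the remaining eigenvalues. When
$\F=\CC$, each block accounts for its group and for the conjugate group. Define
$A_u^\circ$ in the same way from the blocks $Q^\circ$. Let $W$ apply to each
block a unit left eigenvector of $Q$ for $\lambda$. Then (i)--(iii) hold.
\end{proof}

\subsection{The Hard Systems}

Set
\[
m_1=8d,\qquad\varepsilon=\kappa^{-1/4},\qquad a=\rho^2/\lambda,\qquad
T=\Big\lfloor\frac{d\log\kappa}{4000\log|\lambda|}\Big\rfloor .
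\]
For large $c_4$ we have $1\le T\le\poly$. Since $1/|a|\le|\lambda|^5$,
\begin{equation}\label{eq:budget}
|a|^{-2T}\le\varepsilon^{-d/100}.
\end{equation}
Let $B_0,\Xi_0,\dots,\Xi_{T-1}\in\F^{d\times m_1}$ have independent standard
Gaussian entries over $\F$. Put $\Xi_{-1}=\Xi_T=0$ and
\[
H_l=\varepsilon B_0\mathbf 1_{l=0}
+\frac{\rho^{2l}(\Xi_{l-1}-a\Xi_l)}{\sqrt{1-|a|^2}}\qquad(0\le l\le T).
\]
The terms involving $\Xi$ telescope in the following sum:
\begin{equation}\label{eq:tele}
\sum_{l=0}^T\lambda^{-l}H_l=\varepsilon B_0 .
\end{equation}

The state is $x=(y;p_1;\dots;p_T)$, with $y\in\R^k$ and $p_l\in\R^{m_1}$. The
input is $(u;u')\in\R^{m_1}\times\R^k$, so $m\le9k$. The dynamics are
\begin{align*}
y^+&=A_uy+W^\top\Big(H_0u+\sum_{l=1}^T\rho^{-2(l-1)}H_lp_l\Big)+(I-W^\top W)u'+\eta,\\
p_1^+&=u,\qquad p_{l+1}^+=\rho^2p_l\quad(1\le l<T).
\end{align*}
This defines $(A,B)$. Replacing $A_u$ by $A_u^\circ$ defines $A^\circ$, whose
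nonzero eigenvalues are exactly $\Lambda$.

With $x_0=0$ and $u_t=0$ for $t<0$, we have $p_{l,t}=\rho^{2(l-1)}u_{t-l}$.
Define a linear function of the state by
\[
\zeta=Wy+\sum_{l=1}^T\rho^{-2(l-1)}\Big(\sum_{i=l}^T\lambda^{l-1-i}H_i\Big)p_l .
\]
Substituting the dynamics and using \eqref{eq:tele} gives
$\zeta^+=\lambda\zeta+\varepsilon B_0u+W\eta$. Therefore
\begin{equation}\label{eq:zeta}
\zeta_T=\lambda^{T-1}(\varepsilon B_0\hat u+\xi),\qquad
\hat u=\sum_{t<T}\lambda^{-t}u_t,\qquad\xi=\sum_{t<T}\lambda^{-t}W\eta_t .
\end{equation}

\begin{lemma}\label{lem:class}
With probability at least $0.98$, the map $x\mapsto\zeta$ has norm at most
$\poly$, and the bounds (a)--(c) of Assumption~\ref{as:cond} hold for $(A,B)$
with $\sqrt\kappa$ in place of $\kappa$.
\end{lemma}

\begin{proof}
By Markov's inequality, all the Gaussian matrices have norm at most $\poly$
with probability at least $0.99$. By \eqref{eq:DS} with $t=4$, the real-linear
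map $B_0:\R^{m_1}\to\F^d$ has a right inverse of norm at most $1$ with
probability at least $0.99$.

On these events, $A$, $B$ and $x\mapsto\zeta$ have norm at most $\poly$. The
matrix $A$ is block triangular. Its diagonal blocks are $A_u$ and $\rho^2$
times a shift. The second has resolvent at most $1/(\rho-\rho^2)$ on
$|z|\ge\rho$. With Lemma~\ref{lem:chains}(ii), this proves (a) and (b).

For (c), use the feedback $u=(\varepsilon B_0)^\dagger(-\lambda\zeta)$ and
$u'=-A_uy$. Pass to the coordinates $(\zeta,(I-W^\top W)y,p)$. This change and
its inverse have norm at most $\poly$. The closed loop sends the first two
coordinates to zero in one step. It is therefore block triangular, with
diagonal blocks $0$ and $\rho^2$ times a shift. The gain, and the resolvent on
$|z|\ge\rho$, are at most $\poly/\varepsilon\le\sqrt\kappa$.
\end{proof}

\subsection{Bounding the Information about $B_0$}

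Fix the noise sequence and the learner's random seed. The learner is then
deterministic, and $\xi$ is fixed. The next state is determined by the past and
by
\[
f_t=\sum_{l}H_lu_{t-l}\in\F^d .
\]
We may therefore regard $f_0,\dots,f_{T-1}$ as the observations. Let $t_0$ be
the first time with $u_{t_0}\ne0$. Before $t_0$ we have $f_t=0$, and we ignore
those steps. If there is no such $t_0<T$, then $\hat u=0$ and no information is
collected.

For $t\ge t_0$, let $U_t$ have rows $u_{t_0}^\top,\dots,u_t^\top$. Let $S$ be
$\rho^2$ times the lower shift of size $t-t_0+1$. Write $b_i^\top$ for the
$i$-th row of $B_0$. For fixed inputs and given $B_0$, the vectors
$(f_{t_0,i},\dots,f_{t,i})^\top$, $i\le d$, are independent Gaussians. Their
means are $\varepsilon U_tb_i$, and their common covariance is
\[
\Sigma_t=\frac{(S-aI)P(S-aI)^*}{1-|a|^2},\qquad
P=\sum_{l\ge0}S^lU_tU_t^\top(S^\top)^l .
\]
Here $P\succ0$. Indeed, some column of $U_t$ has a nonzero first entry, and its
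shifts form a basis. Define the information matrix
$\mathcal I_t=U_t^\top\Sigma_t^{-1}U_t$.

\begin{lemma}\label{lem:det}
For every input sequence, $\det(I+\mathcal I_t)=|a|^{-2(t-t_0+1)}$.
\end{lemma}

\begin{proof}
We have $P-SPS^\top=U_tU_t^\top$. Expanding the products shows that
\[
(I-\bar aS)P(I-\bar aS)^*-(S-aI)P(S-aI)^*=(1-|a|^2)\,U_tU_t^\top .
\]
Since $S$ is nilpotent,
\[
\det(I+\mathcal I_t)=\frac{\det(\Sigma_t+U_tU_t^\top)}{\det\Sigma_t}
=\frac{|\det(I-\bar aS)|^2}{|\det(S-aI)|^2}=|a|^{-2(t-t_0+1)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:query}
With probability at least $0.96$,
$\norm{\varepsilon B_0\hat u+\xi}\ge\norm\xi/2$.
\end{lemma}

\begin{proof}
\textbf{Whitening.} Let $\Sigma_t=\mathsf L_t\mathsf L_t^*$ be the Cholesky
factorization. Let $\ell_t$ be the last row of $\mathsf L_t^{-1}U_t$. Each
$\Sigma_t$ is a leading submatrix of the next, so
$\mathcal I_t=\sum_{t'\le t}\ell_{t'}^*\ell_{t'}$. Applying
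$\mathsf L_t^{-1}$ turns the observations, causally and invertibly, into
\begin{equation}\label{eq:obs}
o_{t,i}=\varepsilon\ell_tb_i+n_{t,i}\qquad(i\le d).
\end{equation}
Given $B_0$ and the past, the $n_{t,i}$ are independent standard Gaussians.
This remains true for adaptive inputs. Indeed, $u_t$ is a function of the past
observations, so conditioning on these imposes the same linear constraints on
$\Xi$ as it would for fixed inputs.

\textbf{A list of queries.} We maintain an orthonormal list
$\phi_1,\phi_2,\dots$ in $\F^{m_1}$, initially empty. After $u_t$ is chosen,
compress $\mathcal I_t$ to the orthogonal complement of the list. If the
compression has an eigenvalue above $1/\varepsilon$, append a unit eigenvector
for it, and repeat. Let $\Pi_t$ project onto the span of the resulting list.

We claim that the list never has more than $d/100$ entries. Let
$\mathcal V_j=\{\phi_1,\dots,\phi_j\}^\perp$. For $Q\succ0$, the Schur
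complement formula gives
\[
\frac{\det Q|_{\mathcal V_{j-1}}}{\det Q|_{\mathcal V_j}}
=\min_{v\in\mathcal V_j}(\phi_j+v)^*Q(\phi_j+v),
\]
where $Q|_{\mathcal V}$ is the compression to $\mathcal V$. The right side is
monotone in $Q$. It exceeds $1/\varepsilon$ for $Q=I+\mathcal I_t$ at the time
$t$ when $\phi_j$ is appended. So it also does for $Q=I+\mathcal I_{T-1}$.
Multiplying over $j$, a list of length $N$ forces
$\det(I+\mathcal I_{T-1})\ge\varepsilon^{-N}$. The claim follows from
Lemma~\ref{lem:det} and \eqref{eq:budget}.

\textbf{A simulated experiment.} Replace $b_i$ by $\Pi_tb_i$ in \eqref{eq:obs},
and run the same learner on the resulting observations. Compare the joint laws
of $B_0$ and the observations in the two experiments. By the chain rule, their
Kullback--Leibler divergence is at most
\[
\varepsilon^2\,\mathbb E\Big[\norm{B_0}_F^2\sum_t\norm{\ell_t(I-\Pi_t)}^2\Big].
\]
Consider an interval of time on which $\Pi_t$ is constant. The sum over this
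interval is at most the trace of the compression of $\mathcal I_t$ at its last
step, which is at most $m_1/\varepsilon$. There are at most $m_1+1$ such
intervals. The divergence is therefore at most
$\varepsilon dm_1^2(m_1+1)\le\varepsilon\cdot\poly$. By Pinsker's inequality,
the total variation distance is at most $0.01$ for large $c_4$.

\textbf{Failure in the simulated experiment.} There, $B_0$ enters the
observations only through the answers $(\phi_j^*b_i)_{i\le d}\in\F^d$. At the
end, extend the list to exactly $\lfloor d/50\rfloor$ vectors, so that its span
contains the complex conjugate of $\hat u$. This is possible because
$d/100+1\le d/50$. Then $B_0\hat u$ lies in the span of the answers.

Each query is a unit vector, orthogonal to the earlier queries and determined
by the earlier answers. By rotation invariance, the answers are independent
standard Gaussian vectors. The projection of the fixed vector $\xi$ onto their
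span thus has expected squared norm at most $\norm\xi^2/50$. By Markov's
inequality, this squared norm exceeds $\frac34\norm\xi^2$ with probability
below $0.03$. Otherwise $\xi$ is at distance at least $\norm\xi/2$ from the
span. Adding the total variation distance finishes the proof.
\end{proof}

\subsection{Conclusion of the Proof}

Condition on all noise terms except $\eta_0$. By (N1),
$\norm\xi\ge C/(20\sqrt k)$ with probability at least $0.9$. Combine this with
\eqref{eq:zeta} and Lemmas~\ref{lem:class} and~\ref{lem:query}. With
probability at least $0.84$, the conclusion of Lemma~\ref{lem:class} holds and
\begin{equation}\label{eq:final}
\norm{x_T}\ge\frac{C|\lambda|^{T-1}}{\poly}\ge C\kappa^{d/4000-1}.
\end{equation}
By averaging, some fixed system satisfies the conclusion of
Lemma~\ref{lem:class} and has \eqref{eq:final} with probability at least
$0.84$.

In part (a), $\norm{A-A^\circ}\le\kappa^{1-\omega}=\kappa^{-c_0}$. So this
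system satisfies both assumptions, and (a) is proved.

In part (b), $\omega\ge3d\ge300$. By a Neumann series, $(A^\circ,B)$ satisfies
Assumption~\ref{as:cond}. The matrices $A$ and $A^\circ$ differ only in the
equation for $y$, where the noise acts. By (N2), we can couple the two closed
loops until time $T$ or until the state first reaches the level
$C\kappa^{d/4000-1}$. The coupling fails with probability at most
$T\sqrt k\,\kappa^{d/4000-\omega}\le0.01$. Hence $(A^\circ,B)$ reaches this
level with probability at least $0.83$. This proves (b). \qed

\begin{remark}\label{rem:mult}
Suppose some $\lambda$ occurs $d\ge100$ times in $\Lambda$. Then a normal
matrix $A_u=A_u^\circ$ satisfies Lemma~\ref{lem:chains} with this $d$. The
proof gives the bound $C\kappa^{d/4000-1}$ with no perturbation.
\end{remark}

\section{Additional Mathematical Background}

We use Carleson's corona theorem \cite{Car62} with a bound that does not depend
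on the number of functions. This form is due to Rosenblum \cite{Ros},
Tolokonnikov and Uchiyama. Sharper estimates are in \cite[Appendix 3]{Nik}.

\begin{theorem}[Corona theorem]\label{thm:corona}
Let $F:\D\to\CC^{1\times p}$ be analytic, with $0<\tau\le\norm{F(w)}\le1$ on
$\D$. There is an analytic $h:\D\to\CC^p$ with $Fh\equiv1$ and
$\sup_\D\norm h\le c\,\tau^{-4}$, where $c$ is an absolute constant.
\end{theorem}

The pseudo-hyperbolic distance on $\D$ satisfies \cite[Chapter I]{Gar}
\begin{equation}\label{eq:triangle}
\dist(z,z')\le\frac{\dist(z,w)+\dist(w,z')}{1+\dist(z,w)\dist(w,z')}.
\end{equation}
A real $N_1\times N_2$ standard Gaussian matrix with $N_1\le N_2$ satisfies
\cite[Theorem II.13]{DS}
\begin{equation}\label{eq:DS}
\Pr\big(\sigma_{\min}\le\sqrt{N_2}-\sqrt{N_1}-t\big)\le e^{-t^2/2}\qquad(t>0).
\end{equation}

\begin{lemma}[Discounted LQR]\label{lem:lqr}
Let $s\ge\frac12$ and $P_0>1$. Suppose that from every $x_0$ the system
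$x_{t+1}=Ax_t+\Bb v_t$ has a trajectory with
$\sum_{t\ge0}s^{-2t}\norm{(v_t;x_t)}^2\le P_0\norm{x_0}^2$. Then this cost is
minimized, for all $x_0$, by one static gain $K$. It satisfies
\[
\norm K\le\sqrt{P_0},\qquad
\norm{(A+\Bb K)^t}\le\sqrt{P_0}\,s^t(1-1/P_0)^{t/2},
\]
and it is $(4P_0^{3/2},s)$-stabilizing.
\end{lemma}

\begin{proof}
Apply standard LQR theory to $(A/s,\Bb/s)$ with identity weights. It gives an
optimal gain $K$ and a value matrix $P$ with $I\preceq P\preceq P_0I$ and
\[
P=I+K^\top K+s^{-2}F^\top PF,\qquad F=A+\Bb K .
\]
Hence $\norm K^2\le P_0$ and $s^{-2}F^\top PF\preceq(1-1/P_0)P$. This gives the
bound on $F^t$. For $|z|\ge s$, sum the series
$(zI-F)^{-1}=\sum_tz^{-t-1}F^t$, using $\sum_t(1-1/P_0)^{t/2}\le2P_0$.
\end{proof}

\section{Indexing}\label{app:index}

\begin{center}\small
\begin{tabular}{lll}
\toprule
\textbf{Symbol}&\textbf{Defined in}&\textbf{Meaning}\\
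\midrule
$C$&Section 2&Noise bound\\
$\kappa,\rho,R$&Assumption~\ref{as:cond}&Condition number, stability margin, growth bound\\
$J$&\eqref{eq:J}&Number of rounds\\
$\nu,\gap_\kappa$&Section 3.1&Crowding exponent and truncated gap, $\gap_\kappa=\kappa^{-\nu}$\\
$q,\Omega,\Bb$&Section 3.2&Number of mixed actuators, mixing matrix, $B\Omega$\\
$\beta,\delta,\epsilon$&Section 4.1&Accuracy parameters\\
$G,K_*$&Theorem~\ref{thm:sketch}&Condition number and gain of the mixed system\\
$d,\lambda,\varepsilon$&Appendix~\ref{app:lower}&Multiplicity, eigenvalue and input strength of the hard systems\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
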